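# Testing and Estimating Jumps of Positive Supported Densities without a Smoothness Bound: An Infinite Divisibility Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for a jump in a density cannot keep its level over all continuous densities and still have power. The usual remedy is a smoothness bound, which the data cannot verify. This paper assumes instead that the unmanipulated variable is nonnegative and infinitely divisible, at least on a window $[0,T]$. Roughness at a cutoff is then bounded, at every bandwidth, by roughness near the origin. This yields a test that is valid in finite samples and takes no smoothness input. Suppose that a bounded density has mass near the origin and is $\beta$-Hölder across the origin and on each side of a jump. The test detects a jump of order $(\log n/n)^{\beta/(2\beta+1)}$ at an unknown location, which is the minimax rate, for all $\beta>0$ at once.

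For a known cutoff $c$ beyond which the density is multiplied by a constant, we give a finite-sample confidence set for that constant. If the Lévy density is $k(y)/y$ with $k$ positive and Lipschitz, and there is no drift, the density behaves like $x^{a-1}$ at the origin, where $a=k(0)$. The smallest detectable jump is then of exact order $n^{-a/(2a+1)}$, for drops if $a>0$ and for rises if $a>1$. If $a\le1$ and $T<2c$, small rises cannot be detected at any sample size.

**Keywords:** adaptive inference; discontinuous density; gamma kernel; infinite divisibility; manipulation test; regression discontinuity design.

**JEL Classification Codes:** C12; C14. **MSC Codes:** 60E07; 62G10; 62G15.

## 1 Introduction

This paper asks how small a jump in the density of a nonnegative variable can be detected by a test that is told nothing about smoothness and must still keep its level. The question arises in regression discontinuity designs, where such a jump is read as evidence of sorting. Tests have been proposed by McCrary (2008), Otsu, Xu and Matsushita (2013), Cattaneo, Jansson and Ma (2020), Bugni and Canay (2021) and Firmin (2026). Our starting point is Funke and Hirukawa (2016, "FH"). They adapt the test to positive support through the gamma kernel of Chen (2000), choose the smoothing parameter for power, and leave unknown jump locations open. The size guarantees of all these tests are asymptotic.

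The obstacle to a stronger guarantee is that a steep slope can imitate a jump (Kamat, 2018; Bertanha and Moreira, 2020). A smoothness bound removes the obstacle, but a procedure valid under a weak bound gains little when the truth is smoother (Low, 1997; Armstrong and Kolesár, 2018). Remedies in related problems include self-similarity (Giné and Nickl, 2010), a randomly placed cutoff (Ganong and Jäger, 2018), and monotonicity or convexity, which give adaptation up to two derivatives (Dümbgen, 2003).

Positive support permits another remedy. A total of many small, independent, nonnegative contributions has an infinitely divisible limit law. Examples are compound Poisson totals and the gamma, lognormal, inverse Gaussian, Pareto and negative binomial laws (Thorin, 1977; Steutel and van Harn, 2004). Infinite divisibility imposes no smoothness and allows atoms. We show that it ties the roughness of a law at any cutoff to its roughness near the origin. The origin thus serves as a placebo zone from which critical values can be read.

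The paper makes three contributions. First, Theorem 1 establishes this link as an inequality that holds at every bandwidth, with no condition on the Lévy measure. All quantities in it can be estimated.

Second, Theorem 2 turns the inequality into a test that is valid for every sample size and at all cutoffs simultaneously. Among densities that have mass near the origin and are Hölder smooth there and on each side of the jump, it attains the minimax rate for an unknown jump location, whatever the Hölder exponent. To our knowledge, no earlier density jump test combines finite-sample validity with adaptation to every order of smoothness.

Third, Theorems 3 and 4 treat a known cutoff and a proportional jump. Under a regularity condition on the Lévy density, the smallest detectable jump is determined by the order of the density at the origin, even if the density is analytic at the cutoff. A bandwidth of power-optimal order is found by counting the observations near zero.

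Our tools have precedents. The convolution equation (1) below is Steutel's. Sato and Yamazato (1978), Trabs (2014) and Berger (2018) deduce smoothness of an infinitely divisible law from conditions on its Lévy measure. Buchmann and Grübel (2003), Neumann and Reiß (2009) and Reiß (2013) study inference on that measure, and we use a convolution logarithm as the first of these papers does. The idea of examining the sign of a deconvolved local average appears in Schmidt-Hieber, Munk and Dümbgen (2013).

Section 2 develops the test, Section 3 treats the jump size at a known cutoff, and Section 4 concludes. All proofs are in the Appendix.

Functions and measures on $\mathbb R_+=[0,\infty)$ are extended by zero to the negative axis. We write $*$ for convolution and $\delta_x$ for the unit mass at $x$. For $\beta>0$ and $r=\lceil\beta\rceil$, the Hölder seminorm on an interval $I$ is
$$[f]_{\beta,I}=\sup_{x\ne y\in I}\frac{|f^{(r-1)}(x)-f^{(r-1)}(y)|}{|x-y|^{\beta-r+1}}.$$
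The constant $C$ may change from line to line.

## 2 Testing for Discontinuity in the Density

### 2.1 Setup

Fix a level $\alpha\in(0,1)$ and a window $[0,T]$ whose interior contains the cutoffs of interest.

**Assumption 1.** The observations $X_1,\dots,X_n$ are independent with common law $F$ on $\mathbb R_+$.

This assumption is maintained throughout, and $F_n$ denotes the empirical measure. If $F$ has a density $f$ with one-sided limits $f_\pm(c)$, the jump at $c$ is $J(c)=f_+(c)-f_-(c)$.

An infinitely divisible law on $\mathbb R_+$ has Laplace transform $\exp\{-\gamma z-\int(1-e^{-zy})\nu(dy)\}$, with drift $\gamma\ge0$ and Lévy measure $\nu$. Let $\mathcal I$ be the set of finite measures on $\mathbb R_+$ that agree on $[0,T]$ with a nonnegative multiple of such a law. The null hypothesis is
$$H_0:\ F\in\mathcal I.$$
It leaves the tail beyond $T$ unrestricted. A rejection indicates manipulation only under the maintained assumption that the unmanipulated law belongs to $\mathcal I$.

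Differentiating the Laplace transform shows that every $F\in\mathcal I$ satisfies
$$x\,F(dx)=(F*\mu)(dx)\quad\text{on }[0,T],\tag{1}$$
where $\mu(dy)=\gamma\delta_0(dy)+y\,\nu(dy)$ is nonnegative and locally finite. We call $\mu$ the canonical measure.

### 2.2 Roughness at the Cutoff and at the Origin

The null implies no smoothness bound. For example, let $N$ be negative binomial and let $E$ be an independent exponential variable. Then $h(N+E)$ is infinitely divisible, and its density jumps at every multiple of $h$. These jumps, however, are already visible near the origin. The next theorem shows that this is always so.

For an integer $r\ge1$ and a bandwidth $h>0$, define
$$\ell_r(t)=\frac{d^r}{dt^r}\left(\frac{t^re^{-t}}{r!}\right)\mathbf 1\{t\ge0\},\qquad R(x)=\frac1h\int\ell_r\left(\frac{x-u}h\right)F(du).$$
The kernel $\ell_r$ is a derivative of a gamma density and annihilates polynomials of degree below $r$. Thus $R(x)$ measures the roughness of $F$ at location $x$ and scale $h$. For $\lambda>0$, let
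$$m(\lambda,x)=\frac{\int_{[0,T]}ue^{-\lambda u}F(du)}{\int_{[0,T-x]}e^{-\lambda u}F(du)}.$$
A ratio with zero denominator is read as $+\infty$.

**Theorem 1.** *Let $F\in\mathcal I$, $0<d<x\le T$ and $\lambda>0$. If $m(\lambda,x)+r/\lambda<d$, then for every $h>0$,*
$$|R(x)|\le\sup_{0\le y\le d}e^{\lambda(x-y)}|R(y)|.$$

If $x<T$ and $F$ has mass arbitrarily close to zero, the condition holds for all large $\lambda$. It does not involve $h$.

### 2.3 The Test and Its Power

The test replaces each term in Theorem 1 by a confidence bound. Let $\hat R$ be $R$ computed from $F_n$, and put
$$\varepsilon_n=\frac{\sqrt2+\sqrt{\log(2n^2/\alpha)}}{\sqrt n},$$
$$\hat s(x)=\frac1h\int_0^\infty|\ell_r'(t)|\left\{2\varepsilon_n\sqrt{F_n[x-th,x]}+\varepsilon_n^2\right\}dt,$$
$$\hat m(\lambda,x)=\frac{\int_{[0,T]}ue^{-\lambda u}F_n(du)+2T\varepsilon_n}{\left(\int_{[0,T-x]}e^{-\lambda u}F_n(du)-2\varepsilon_n\right)_+}.$$
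The test rejects if there are an integer $r\ge1$ and positive rationals $h,\lambda$ and $d<x<T$ such that
$$\hat m(\lambda,x)+\frac r\lambda<d\quad\text{and}\quad|\hat R(x)|-\hat s(x)>\sup_{0\le y\le d}e^{\lambda(x-y)}\{|\hat R(y)|+\hat s(y)\}.\tag{2}$$
Its only inputs are $\alpha$ and $T$.

To describe its power, fix $\beta,L,p>0$ and $0<\eta<T/8$. Let $\mathcal F(\rho)$ be the set of densities $f$ on $\mathbb R_+$ such that:

- $f\le L$ on $[0,T]$ and $\int_0^\eta f\ge p$;
- $[f]_{\beta,(-\infty,4\eta]}\le L$;
- for some $c\in[5\eta,T-3\eta]$, both $[f]_{\beta,(c-\eta,c)}$ and $[f]_{\beta,(c,c+\eta)}$ are at most $L$, and $|J(c)|\ge\rho$.

The second condition makes $f$ vanish at the origin to order $\beta$. Outside the stated neighborhoods, $f$ may have any number of further jumps. Put $\rho_n=(\log n/n)^{\beta/(2\beta+1)}$.

**Theorem 2.**

*(i) For every $n$ and every probability measure $F\in\mathcal I$, the test rejects with probability at most $\alpha$.*

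*(ii) For every $(\beta,L,p,\eta)$ there is a $C$ such that its power tends to one uniformly over $\mathcal F(C\rho_n)$.*

*(iii) Suppose that some density $g$ satisfies $H_0$, is positive on $(0,T]$, and has $\sup_{[0,T]}g<L$, $[g]_{\beta,(-\infty,T]}<L$ and $\int_0^\eta g\ge p$. Then there is a $c_0>0$ such that every sequence of level-$\alpha$ tests has minimal power at most $\alpha+o(1)$ over $\mathcal F(c_0\rho_n)$.*

A gamma density with shape at least $\beta+1$ meets the condition in (iii) when $L$ is large and $p$ is small. The proof of (iii) uses only the level at $g$. Hence protecting the level over all of $\mathcal I$, without knowing $\beta$, costs nothing in rate relative to testing one known density.

## 3 Inference on the Jump Size at a Known Point

### 3.1 A Confidence Set and Its Smoothing Parameter

We now fix $c\in(0,T)$ and adopt the form of manipulation used in the simulations of Otsu, Xu and Matsushita (2013) and FH.

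**Assumption 2.** For a probability measure $G\in\mathcal I$, a constant $\theta_0>0$ and a normalizing constant $Z$,
$$F(dx)=Z^{-1}\left[\mathbf 1\{x<c\}+\theta_0\mathbf 1\{x\ge c\}\right]G(dx).$$

If $G$ has a density that is continuous and positive at $c$, then $\theta_0=f_+(c)/f_-(c)$. The confidence set is computed as follows.

**Step 1.** Let $\tilde F$ be the empirical measure of the first $\lfloor n/2\rfloor$ observations. Choose
$$h=\inf\{t>0:\ n\,t\,\tilde F[0,t]^2\ge1\}.\tag{3}$$

**Step 2.** Let $\kappa(x)=h^{-1}e^{-x/h}\mathbf 1\{x\ge0\}$, the gamma kernel with design point zero. From the remaining $n_2$ observations, estimate the density after undoing a candidate jump $\theta$:
$$\hat f_\theta(x)=\frac1{n_2}\sum_i\kappa(x-X_i)\left[\mathbf 1\{X_i<c\}+\theta^{-1}\mathbf 1\{X_i\ge c\}\right].$$

**Step 3.** With the weight
$$w(x)=1+\frac1{(h+|x-c|)\log^2(e+|x-c|/h)}$$
and the norm $\|v\|_w^2=\int_0^Tv^2w$, compute
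$$S(\theta)=n_2h\min(1,\theta)\,\inf_u\frac{\|\hat f_\theta-u\|_w^2}{\int_0^Tuw}.$$
The infimum is over bounded functions $u\ge0$ on $[0,T]$ with positive integral and $u(x)dx\in\mathcal I$.

**Step 4.** Report $\mathcal C=\{\theta>0:S(\theta)\le1/\alpha\}$, and reject $H_0$ if $1\notin\mathcal C$.

### 3.2 Convergence Properties

Coverage needs nothing beyond Assumption 2. Each of the next two conditions yields a bound on the width of $\mathcal C$.

**Assumption 3.** On $[0,T]$, $G$ is a positive multiple of a driftless infinitely divisible law whose Lévy measure has density $k(y)/y$ on $(0,T]$. The function $k$ is positive and Lipschitz on $[0,T]$. We put $a=k(0)$.

**Assumption 4.** On $(-\infty,T]$, $G$ has an infinitely differentiable density that is positive on $(0,T]$.

Under Assumption 3, $G$ has a density $g(x)\sim Cx^{a-1}$ as $x\downarrow0$. A gamma law with shape $a$ and scale $s$ corresponds to $k(y)=ae^{-y/s}$. Assumption 4 covers the lognormal and inverse Gaussian laws.

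**Theorem 3.** *Let Assumption 2 hold.*

*(i) For every $n\ge2$, $G$ and $\theta_0$, we have $\Pr(\theta_0\in\mathcal C)\ge1-\alpha$.*

*Now fix $G$, a compact set $\Theta\subset(0,\infty)$ and $\epsilon>0$. There is a $C$ such that, for all large $n$ and all $\theta_0\in\Theta$, the following hold with probability at least $1-\epsilon$.*

*(ii) Under Assumption 3, every $\theta\in\mathcal C\cap\Theta$ satisfies*
$$\theta-\theta_0\le Cn^{-a/(2a+1)}.$$
*If $a>1$, the same bound holds for $|\theta-\theta_0|$.*

*(iii) Under Assumption 4, every $\theta\in\mathcal C\cap\Theta$ satisfies $|\theta-\theta_0|\le n^{-1/2+\epsilon}$.*

Taking $\theta=1$ in (ii) shows that the test detects drops of size $Cn^{-a/(2a+1)}$ for every $a>0$, and rises of that size when $a>1$. It does not use the value of $a$, and no logarithmic factor is lost.

### 3.3 Optimality, and Densities That Do Not Vanish at the Origin

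**Theorem 4.** *Let Assumptions 2 and 3 hold. There are constants $C,j_0>0$, depending only on $(G,c,T)$, with the following properties.*

*(i) If $|\theta_0-1|\le j_0$, every test with level $\alpha$ under $H_0$ has power at most*
$$\alpha+C\sqrt n\,|\theta_0-1|^{1+1/(2a)}.$$

*(ii) If $G$ is a gamma law, the same bound holds for every test that has level $\alpha$ merely over the infinitely divisible laws on $\mathbb R_+$.*

*(iii) If $a\le1$, $T<2c$ and $1\le\theta_0\le1+j_0$, then $F$ itself satisfies $H_0$.*

By (i), the rate in Theorem 3(ii) cannot be improved, so rule (3) is power-optimal in order. By (ii), the lower bound for gamma laws does not come from leaving the tail free. Part (iii) concerns densities that are positive or unbounded at the origin. For them, infinite divisibility can explain a small rise at the cutoff but never a drop.

The gamma design of FH has $a=2.75$, and its detection boundary is $n^{-11/26}$. Their undersmoothed test needs jumps of larger order than $n^{-2/5}$. The present test therefore detects asymptotically smaller jumps in that design. A test that detects jumps of still smaller order must exceed its level under some infinitely divisible law.

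## 4 Conclusion

Under infinite divisibility, the data near the origin supply the smoothness information that a jump test otherwise asks of its user. This gives finite-sample validity together with the minimax rate for a jump at an unknown point, over the Hölder classes of Section 2.3. For a proportional jump at a known point, under Assumption 3, the order of the density at the origin determines the detection boundary.

Three matters remain open. The critical values are conservative, and their performance in moderate samples has not been examined. We give no algorithm for the infimum in Step 3. Finally, mixtures of infinitely divisible laws need not satisfy $H_0$, so heterogeneous populations require further work.

## Appendix

### A.1 List of Useful Formulae

The restriction of a convolution to $[0,T]$ depends only on the restrictions of its factors. Identities are understood on $[0,T]$ unless stated otherwise.

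*Product rule.*
$$x(A*B)=(xA)*B+A*(xB).\tag{A1}$$

*Convolution exponential and logarithm.* For a locally finite signed measure $\zeta$, put $\operatorname{Exp}\zeta=\sum_{j\ge0}\zeta^{*j}/j!$. Then $\operatorname{Exp}(\zeta+\zeta')=\operatorname{Exp}\zeta*\operatorname{Exp}\zeta'$. If a function $\omega$ satisfies $|\omega|\le s$, then $|\omega^{*j}|\le s^jT^{j-1}/(j-1)!$. Hence $\operatorname{Exp}\omega-\delta_0$ is a bounded function. Moreover,
$$\zeta=\sum_{j\ge1}\frac{(-1)^{j+1}}j\omega^{*j}\quad\text{satisfies}\quad|\zeta|\le se^{sT},\qquad\operatorname{Exp}\zeta=\delta_0+\omega.\tag{A2}$$

*Fractional derivatives.* Let $\phi_a(x)=x^{a-1}/\Gamma(a)$ for $x>0$, and let $\phi_0=\delta_0$. For $\chi\in C^\infty(\mathbb R)$ supported in $[0,3]$ and an integer $j>a$, put $D^a\chi=\phi_{j-a}*\chi^{(j)}$. Then
$$\phi_a*D^a\chi=\chi,\qquad|D^a\chi(x)|\le C(1+x)^{-a-1}.\tag{A3}$$
For $x>4$, the bound follows by moving all $j$ derivatives onto $\phi_{j-a}$. With $\chi_h=h^{-1}\chi(\cdot/h)$, we have $D^a\chi_h=h^{-a-1}(D^a\chi)(\cdot/h)$. In particular, $\|D^a\chi_h\|_1\le Ch^{-a}$.

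### A.2 Proof of Theorem 1

The function $\ell=h^{-1}\ell_r(\cdot/h)$ has Laplace transform $(hz)^r(1+hz)^{-r-1}$. Minus the logarithmic derivative of this transform is the Laplace transform of
$$\tau(y)=(r+1)e^{-y/h}-r.$$
Hence $t\ell(t)=(\ell*\tau)(t)$ for all $t$, both sides being continuous. Note that $|\tau|\le r$. Since $R=\ell*F$, equations (A1) and (1) give
$$yR(y)=(R*\tau)(y)+(R*\mu)(y),\qquad0\le y\le T.\tag{A4}$$

Multiply (1) by the exponential weight $e^{-\lambda u}$ and integrate over $u\in[0,T]$. The sum of a point of $[0,T-x]$ and a point of $[0,x]$ lies in $[0,T]$, so
$$\int_{[0,x]}e^{-\lambda y}\mu(dy)\le m(\lambda,x).\tag{A5}$$
This also holds for $\lambda=0$.

Let $M=\sup_{0\le y\le x}e^{-\lambda y}|R(y)|$, which is finite. For $d<y\le x$, (A4) and (A5) imply
$$e^{-\lambda y}|R(y)|\le\frac{m(\lambda,x)+r/\lambda}{d}\,M.$$
The factor multiplying $M$ is less than one. Therefore $M$ equals the supremum over $[0,d]$, which proves the theorem. ∎

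### A.3 Proof of Theorem 2

We begin with a standard concentration bound.

**Lemma A1.** *For any $F$, with probability at least $1-\alpha$, every interval $I$ satisfies $|\sqrt{F_n(I)}-\sqrt{F(I)}|\le\varepsilon_n$.*

#### A.3.1 Proof of Lemma A1

By the quantile transform, we may take $F$ uniform on $[0,1]$. The Kullback–Leibler divergence between Bernoulli laws with means $v$ and $v'$ is at least $(\sqrt v-\sqrt{v'})^2$. For a fixed interval, Chernoff's bound therefore gives
$$\Pr\left(|\sqrt{F_n(I)}-\sqrt{F(I)}|>t\right)\le2e^{-nt^2}.$$
Apply this with $nt^2=\log(2n^2/\alpha)$ to the at most $n^2$ intervals with endpoints in $\{0,1/n,\dots,1\}$. Every interval lies between two such intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/n$. This adds at most $\sqrt{2/n}$. ∎

#### A.3.2 Proof of Theorem 2

**Level.** We have
$$R(x)=-\frac1h\int_0^\infty\ell_r'(t)\,F[x-th,x]\,dt,\tag{A6}$$
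and likewise for $\hat R$. On the event of Lemma A1, every interval satisfies
$$|F(I)-F_n(I)|\le\min\{2\varepsilon_n,\ 2\varepsilon_n\sqrt{F_n(I)}+\varepsilon_n^2\}.$$
Hence $|\hat R-R|\le\hat s$ for all $(r,h,x)$.

The two integrands in $m(\lambda,x)$ are bounded by $T$ and $1$, and their upper level sets are intervals. Thus $\hat m\ge m$ on the same event. If (2) held there, it would contradict Theorem 1.

**Power.** Take $r=\lceil\beta\rceil$ and a rational $h\asymp(\log n/n)^{1/(2\beta+1)}$. Work on the event of Lemma A1 with $1/n$ in place of $\alpha$. Since $f\le L$, (A6) gives, uniformly in $x\le T$,
$$|\hat R(x)-R(x)|+\hat s(x)\le C(\varepsilon_nh^{-1/2}+\varepsilon_n^2h^{-1})\le Ch^\beta.$$

We first check the condition on $\hat m$. Let $x\in[c,c+h]$, so that $T-x\ge2\eta$ for large $n$. The denominator of $m(\lambda,x)$ is at least $pe^{-\lambda\eta}$. Splitting the numerator at $2\eta$ gives
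$$m(\lambda,x)\le2\eta+Te^{-\lambda\eta}/p.\tag{A7}$$
Fix a rational $\lambda$ with $Te^{-\lambda\eta}/p+r/\lambda\le\eta$ and a rational $d\in(3\eta,4\eta]$. Since $\hat m=m+o(1)$ uniformly, the first condition in (2) holds for large $n$.

For $y\le d$, we have $R(y)=\int\ell_r(t)f(y-th)\,dt$. Taylor's theorem and the vanishing moments of $\ell_r$ give $|R(y)|\le Ch^\beta$. The supremum in (2) is therefore at most $Ch^\beta$.

Let $P_\pm$ be the one-sided Taylor polynomials of $f$ at $c$, of degree $r-1$. Their coefficients are uniformly bounded, because each polynomial is within a constant of the bounded function $f$ on an interval of length $\eta$. Hence, for $u\le c+h$ with $u\neq c$,
$$\left|f(u)-P_-(u)-(P_+-P_-)(u)\mathbf 1\{u>c\}\right|\le C|u-c|^\beta.$$
Write $(P_+-P_-)(u)=\sum_{j<r}a_j(u-c)^j$, where $a_0=J(c)$. Uniformly in $s\in[0,1]$,
$$R(c+sh)=\sum_{j<r}a_jh^j\int_0^s\ell_r(t)(s-t)^j\,dt+O(h^\beta).$$
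Since $\ell_r(0)=1$, the $j$th integral vanishes at $s=0$ to exact order $j+1$. The integrals are thus linearly independent continuous functions of $s$. It follows that some rational $x\in[c,c+h]$ satisfies
$$|R(x)|\ge|J(c)|/C-Ch^\beta.$$
So (2) holds once $|J(c)|$ exceeds a large multiple of $h^\beta\asymp\rho_n$.

**Lower bound.** We use the usual mixture of disjoint perturbations. Let $\psi$ be odd and supported in $[-1,1]$, with bounded derivatives of every order on $(0,\infty)$ and $\psi(0+)=1/2$. Put $\rho=c_0\rho_n$ and $H=(C_1\rho)^{1/\beta}$. Choose $N\asymp1/H$ points $c_i\in[5\eta,T-3\eta]$ spaced $2H$ apart. For large $C_1$ and $n$, the densities
$$f_i=g+\rho\,\psi\{(\cdot-c_i)/H\}$$
belong to $\mathcal F(\rho)$.

The perturbations integrate to zero and have disjoint supports. The $\chi^2$ divergence of $N^{-1}\sum_if_i^{\otimes n}$ from $g^{\otimes n}$ is therefore at most
$$N^{-1}\exp(Cn\rho^2H)\le N^{-1}\exp(Cc_0^{2+1/\beta}\log n).$$
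This tends to zero if $c_0$ is small. Hence the average power over the $f_i$ is at most $\alpha+o(1)$. ∎

### A.4 Proof of Theorem 3

Two lemmata are needed. The first describes the laws in Assumption 3.

**Lemma A2.** *Let $a>0$, and let $\zeta$ be a finite signed measure on $(0,T]$ with $ay^{-1}dy+\zeta(dy)\ge0$. Every driftless infinitely divisible law with this Lévy measure on $(0,T]$ agrees on $[0,T]$ with a positive multiple of $\phi_a*\operatorname{Exp}\zeta$.*

Under Assumption 3, the function $\zeta_0(y)=\{k(y)-a\}/y$ is bounded. The lemma shows that $G$ has a density $g$ on $[0,T]$ with
$$g=C_0\,\phi_a*\operatorname{Exp}\zeta_0,\qquad\operatorname{Exp}(-\zeta_0)=\delta_0+v,\tag{A8}$$
where $C_0>0$ and $v$ is bounded. Thus $g(x)=C_0\phi_a(x)\{1+O(x)\}$, and $g$ is continuous on $(0,T]$.

By (1), $xg=g*k$, so $g$ is positive on $(0,T]$. Since $(g*k)'=ag+g*k'$, it is also Lipschitz on compact subsets of $(0,T]$. Below we write $g_c=g\mathbf 1_{[c,T]}$.

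The second lemma is the main step. It shows that a member of $\mathcal I$ cannot closely imitate a jump much larger than $h^a$.

**Lemma A3.** *Let Assumption 3 hold and fix $B>0$. There are $C,h_0>0$ with the following property. Suppose that $h\le h_0$ and $|J|\le B$, that $u$ is bounded with $u(x)dx\in\mathcal I$, and that*
$$\xi=u-\kappa*g-J\,\kappa*g_c\quad\text{satisfies}\quad\|\xi\|_w\le Bh^a.$$
*Then $J\ge-Ch^a$. If $a>1$, then also $J\le Ch^a$.*

#### A.4.1 Proof of Lemma A2

The gamma density $e^{-x}\phi_a$ has Lévy density $ae^{-y}/y$. The Lévy measure in the lemma differs from this one by a finite signed measure $\zeta'$. On $(0,T]$, we have $\zeta'=\zeta+\zeta_1$, where $\zeta_1(y)=a(1-e^{-y})/y$.

Comparing Laplace transforms shows that the law is a positive multiple of $(e^{-x}\phi_a)*\operatorname{Exp}\zeta'$. As a function on $\mathbb R_+$, $\zeta_1$ has transform $a\log\{(1+z)/z\}$. Hence $(e^{-x}\phi_a)*\operatorname{Exp}\zeta_1=\phi_a$, and the claim follows. ∎

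#### A.4.2 Proof of Lemma A3

Let $\mu$ be the canonical measure of $u$. We compute a local average of $\mu$ just beyond $c$ and use its nonnegativity.

**Choice of the point.** Fix a smooth $\chi\ge0$ supported in $[0,3]$ with $\chi\ge1$ on $[1,2]$. The bounded function $Q(t)=\int_0^tD^a\chi$ has Laplace transform
$$z^{a-1}\int e^{-zx}\chi(x)\,dx>0.$$
So $Q$ takes a positive value. If $a>1$, the transform tends to zero as $z\downarrow0$. That is impossible for a nonzero nonnegative function, so $Q$ then also takes a negative value.

In each case to be proved, we may therefore fix $t>0$, depending only on the sign of $J$, with $JQ(t)<0$. Put $y=c+th$ and $A=|J|h^{-a}$. We must show that $A\le C$.

**An identity for $\mu$.** The density $\kappa$ is infinitely divisible with canonical density $e^{-x/h}$. Hence $u_0=\kappa*g$ satisfies $xu_0=u_0*k_0$, where $k_0(x)=k(x)+e^{-x/h}$ is bounded uniformly in $h$.

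Put $s=J\kappa*g_c$ and $\Delta=u-u_0=s+\xi$. Subtracting the equations for $u$ and $u_0$ gives
$$u_0*(\mu-k_0)=x\Delta-\Delta*\mu.$$
Define
$$q=C_0^{-1}(\delta_0+v)*D^a(\chi_h+h\chi_h').$$
Since $\kappa*(\chi_h+h\chi_h')=\chi_h$, (A3) and (A8) give $q*u_0=\chi_h$. Thus, at every point of $[0,T]$,
$$\chi_h*\mu=\chi_h*k_0+q*(x\Delta)-q*\Delta*\mu.\tag{A9}$$
By (A3), we have $|q|\le Ch^{-a}\Lambda$, where
$$\Lambda(x)=\left\{1+h^{-1}(1+x/h)^{-a-1}\right\}\mathbf 1\{x\ge0\},\qquad\int_0^T\Lambda\le C.$$

**Preliminary bounds on $\mu$.** Let $T'=(c+T)/2$. Take $h_0$ small enough that $y+2h\le T'$ and $(t+3)h\le c$. For small $h$, the mass of $u$ on $[0,T]$ is bounded above, and its mass on $[0,\min(c,T-T')]$ is bounded away from zero. So (A5) with $\lambda=0$ gives $\mu[0,T']\le C$.

Since $w\ge1$, Young's inequality gives
$$\|q*\xi\|_2+\|q*(x\xi)\|_2\le C.$$
The functions $q*s$ and $q*(xs)$ vanish on $[0,c]$ and are bounded by $CA$. Applying Young's inequality to (A9) now yields
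$$\|\chi_h*\mu\|_{L^2[0,c]}\le C,\qquad\|\chi_h*\mu\|_{L^2[0,y+2h]}\le C(1+A\sqrt h).\tag{A10}$$
The first bound implies
$$\mu[0,th]\le\int_0^{(t+3)h}\chi_h*\mu\le C\sqrt h.\tag{A11}$$

**Remainder terms at $y$.** Clearly $(\chi_h*k_0)(y)\le C$. By the Cauchy–Schwarz inequality and the substitution $x=c+zh$,
$$|\{q*(x\xi)\}(y)|^2\le C\int_0^y\frac{\Lambda(y-x)^2}{w(x)}\,dx\le C+C\int_{\mathbb R}\frac{(1+|z|)\log^2(e+|z|)}{(1+|t-z|)^{2a+2}}\,dz\le C.$$

Next, $\Lambda(x)\le C(\Lambda*\chi_h)(x+2h)$, because $\chi_h\ge1/h$ on $[h,2h]$. Together with (A10), this gives
$$|(q*\xi*\mu)(y)|\le C\|\Lambda*\mu\|_{L^2[0,y]}\le C\|\chi_h*\mu\|_{L^2[0,y+2h]}\le C(1+A\sqrt h).$$
Finally, $q*s$ vanishes on $[0,c]$, so (A11) gives
$$|(q*s*\mu)(y)|\le CA\,\mu[0,th]\le CA\sqrt h.$$

**Leading term at $y$.** Only values of $s$ on $[c,y]$ enter $\{q*(xs)\}(y)$, so this term equals $c\,(q*s)(y)+O(Ah)$. Moreover,
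$$q*s=JC_0^{-1}(\delta_0+v)*D^a\chi_h*g_c.$$
The part involving $v$ is $O(Ah)$ at $y$, while
$$(D^a\chi_h*g_c)(y)=h^{-a}\{g(c)Q(t)+O(h)\}.$$

Substituting all these estimates into (A9) gives
$$0\le(\chi_h*\mu)(y)\le-\frac{c\,g(c)\,|Q(t)|}{C_0}A+C+CA\sqrt h.$$
For small $h_0$, this forces $A\le C$. ∎

#### A.4.3 Proof of Theorem 3

Condition on the first subsample, so that $h\ge1/n$ is fixed. Put $\sigma=(nh)^{-1/2}\le1$.

**Coverage.** The function $u^*=E\hat f_{\theta_0}=Z^{-1}\kappa*G$ is bounded. It defines a member of $\mathcal I$, because $\kappa$ is infinitely divisible. If it vanishes almost everywhere on $[0,T]$, so does $\hat f_{\theta_0}$, and $S(\theta_0)=0$.

Otherwise $u^*$ is admissible in Step 3. Each summand of $\hat f_{\theta_0}$ lies between $0$ and $1/\{h\min(1,\theta_0)\}$, so
$$\operatorname{Var}\hat f_{\theta_0}(x)\le\frac{u^*(x)}{n_2h\min(1,\theta_0)}.$$
Hence $ES(\theta_0)\le1$, and Markov's inequality proves (i).

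**Reduction to a deterministic problem.** Under Assumption 3 or 4, $\kappa*f$ is bounded on $[c/2,T]$ and has integral at most one. Also, $w$ is bounded on $[0,c/2]$ and $\int_0^Tw\le C$. These bounds are uniform in $h$ and $\theta_0\in\Theta$. Thus $\int_0^T(\kappa*f)w\le C$.

Write $\hat f_\theta-E\hat f_\theta=N_-+\theta^{-1}N_+$, where $N_\pm$ are the centered sums from the two sides of $c$. Then $E\|N_\pm\|_w^2\le C\sigma^2$. With conditional probability at least $1-\epsilon/2$,
$$\sup_{\theta\in\Theta}\|\hat f_\theta-E\hat f_\theta\|_w\le C\sigma.$$

On this event, let $\theta\in\mathcal C\cap\Theta$. There is an admissible $\tilde u$ for which $D=\|\hat f_\theta-\tilde u\|_w$ satisfies
$$D^2\le C\sigma^2\int_0^T\tilde uw\le C\sigma^2(1+D).$$
Hence $D\le C\sigma$. Put $u=Z\tilde u$ and $J=\theta_0/\theta-1$. Since $ZE\hat f_\theta=\kappa*g+J\kappa*g_c$, we obtain
$$u=\kappa*g+J\kappa*g_c+\xi,\qquad\|\xi\|_w\le C\sigma.\tag{A12}$$

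**Part (ii).** We have $F[0,t]\asymp t^a$ for small $t$. At any fixed multiple $t$ of $n^{-1/(2a+1)}$, $nF[0,t]\to\infty$, so $\tilde F[0,t]/F[0,t]\to1$ in probability. The criterion in (3) is nondecreasing in $t$. Therefore $h\asymp n^{-1/(2a+1)}$ with probability tending to one.

On that event, $\sigma\le Ch^a$, and Lemma A3 applies to (A12). The result follows from $\theta-\theta_0=-\theta J$.

**Part (iii).** Put $H=n^{-\epsilon/3}$. All derivatives of $g$ vanish at zero, so $nF[0,H]\to0$. Hence $H\le h\le1$ with probability tending to one, and then $\sigma\le(nH)^{-1/2}$. We may assume $\epsilon<1$, so that $\sigma\to0$.

Apply Theorem 1 to $u(x)dx$, with bandwidth $H$ and a fixed order $r$. Take
$$\eta=\min\{c/8,(T-c)/3\},\qquad d=4\eta,\qquad x=c+s_0H,$$
where $s_0>0$ is such that $\ell_r\ge1/2$ on $[0,s_0]$. By (A12), the mass of $u$ is bounded above on $[0,T]$ and bounded away from zero on $[0,\eta]$. As in (A7), the condition of Theorem 1 holds for a fixed $\lambda$.

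The terms $\kappa*g$ and $\xi$ in (A12) contribute $O(H^r)$ and $O(\sigma H^{-1/2})$ to $R$, uniformly on $[0,T]$. The middle term contributes nothing on $[0,d]$. At $x$, it contributes at least $|J|H/C$ in absolute value, since $(\kappa*g_c)(c+t)\ge t/C$ for small $t$ and $h\le1$. Theorem 1 therefore gives
$$|J|\le C(H^{r-1}+\sigma H^{-3/2})\le C(H^{r-1}+n^{-1/2+2\epsilon/3}).$$
Choosing $r$ large completes the proof. ∎

### A.5 Proof of Theorem 4

Put $J=\theta_0-1$. Let $\chi$ be a smooth probability density supported in $[0,3]$. In (i) and (ii), we may assume $J\ne0$. Set $h=(|J|/\epsilon_0)^{1/a}$ for a small constant $\epsilon_0$, and take $j_0\le1/2$ small enough that $3h<\min(c,T-c,1)$.

**Part (i).** Smooth the jump by defining $u=g+J\chi_h*g_c$ on $[0,T]$. By (A3) and (A8),
$$u=g*(\delta_0+J\omega),\qquad\omega=C_0^{-1}(\delta_0+v)*D^a\chi_h*g_c.$$
Since $g_c$ is bounded, $|J\omega|\le C|J|h^{-a}=C\epsilon_0$. For small $\epsilon_0$, (A2) gives $\delta_0+J\omega=\operatorname{Exp}\zeta$ with $|\zeta|\le(\min k)/T$. Then $k(y)/y+\zeta(y)\ge0$ on $(0,T]$, and Lemma A2 shows that $u(x)dx\in\mathcal I$.

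Extend this measure by $\theta_0G$ beyond $T$ and normalize it. The resulting law satisfies $H_0$.

The difference $u-(g+Jg_c)$ is zero below $c$, is $O(|J|)$ on $[c,c+3h]$, and is $O(|J|h)$ on $[c+3h,T]$. The function $g+Jg_c$ is bounded away from zero on $[c,T]$. Hence the squared Hellinger distance between the two unnormalized measures is at most $CJ^2h$, and normalization changes only the constant.

The total variation distance between the two $n$-fold product laws is therefore at most
$$C(nJ^2h)^{1/2}\le C\sqrt n\,|J|^{1+1/(2a)}.$$

**Part (ii).** We work on all of $\mathbb R_+$ and rescale so that $g=e^{-x}\phi_a$. Define
$$u=e^{-x}\{\phi_a+J\chi_h*(\phi_a\mathbf 1_{[c,\infty)})\}=e^{-x}\{\phi_a*(\delta_0+J\omega)\},$$
where
$$\omega=D^a\chi_h*(\phi_a\mathbf 1_{[c,\infty)})=\chi_h-D^a\chi_h*(\phi_a\mathbf 1_{[0,c)}).$$
The first expression gives $|\omega|\le Ch^{-a}$ on $[0,2c]$. The second gives $|\omega(x)|\le Cx^{-a-1}$ for $x>2c$. Thus
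$$\|J\omega\|_1+\|Jx\omega\|_\infty\le C\epsilon_0.$$

For small $\epsilon_0$, the series in (A2), applied to $J\omega$, converges in $L^1(\mathbb R_+)$ to some $\zeta$. By (A1),
$$x\zeta=\sum_{j\ge1}(-1)^{j+1}(Jx\omega)*(J\omega)^{*(j-1)},\qquad|x\zeta|\le\frac{C\epsilon_0}{1-C\epsilon_0}\le a.$$
Comparing Laplace transforms shows that $u$ is a multiple of the infinitely divisible density with Lévy density $e^{-y}\{a/y+\zeta(y)\}\ge0$.

The difference between $u$ and $g(1+J\mathbf 1_{[c,\infty)})$ is zero below $c$. Its absolute value is at most $C|J|g$ on $[c,c+3h]$ and at most $C|J|hg$ thereafter. The Hellinger bound of part (i) therefore applies again.

**Part (iii).** For $a\le1$, put
$$\omega=C_0^{-1}(\delta_0+v)*\phi_{1-a}*\{g(c)\delta_c+g'\mathbf 1_{(c,T]}\}.$$
Since $\phi_a*\phi_{1-a}=\mathbf 1_{[0,\infty)}$, we have $g*\omega=g_c$. The measure $\omega$ is the sum of the nonnegative measure $C_0^{-1}g(c)\,\phi_{1-a}*\delta_c$ and a bounded function. It is supported in $[c,T]$.

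Because $T<2c$, we have $\operatorname{Exp}(J\omega)=\delta_0+J\omega$ on $[0,T]$. Consequently,
$$g+Jg_c=C_0\,\phi_a*\operatorname{Exp}(\zeta_0+J\omega).$$
For all sufficiently small $J\ge0$, the measure $k(y)y^{-1}dy+J\omega(dy)$ is nonnegative on $(0,T]$. Lemma A2 then gives $F\in\mathcal I$. ∎
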